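# For How Long Can Wide Contrastive Models Be Approximated with a Fixed Kernel?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anil, Esser and Ghoshdastidar (2024) showed that the neural tangent kernel (NTK) of a two-layer network of width $M$, trained under a cosine similarity contrastive loss, stays nearly constant for $M^{1/6}$ steps. They inferred that such networks can be approximated by a kernel model. We show that, under gradient flow, the worst-case duration of this approximation is only $\Theta(\log M)$. We give seven triplets on which, under the InfoNCE loss and Gaussian initialization, the analytical NTK model is in dimension collapse at time $O(\log M)$ while the network is not. This happens with probability tending to one, although the NTK has changed by only $O_P(\log^2M/M)$. No other deterministic kernel predicts the trained network, and the width needed for the kernel approximation is exponential in the training time. For a specially designed cosine similarity loss, we show that the empirical NTK fails as well, whether it is frozen at initialization or later in training.

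## 1 Introduction

Contrastive models learn representations by comparing the embeddings of related and unrelated inputs, usually through cosine similarity and the InfoNCE loss (Oord et al., 2018; Chen et al., 2020). Theoretical works often replace the network by a kernel model (Kiani et al., 2022; Simon et al., 2023). The justification comes from regression, where wide networks have a nearly constant NTK and follow the corresponding kernel dynamics (Jacot et al., 2018; Lee et al., 2019).

Anil et al. (2024) examined this justification for contrastive losses. They proved that the NTK can diverge in time $O(\log M)$ under dot product similarity, but stays nearly constant for $M^{1/6}$ steps under cosine similarity, uniformly over bounded datasets. Fleissner et al. (2025) proved constancy until convergence for the Barlow Twins loss. Negative results, such as the dot product example or that of Yu et al. (2025) for classification, typically show that the kernel moves.

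*A nearly constant kernel, however, only says that the network and the kernel model solve nearly the same differential equation.* For the squared loss, their solutions stay close for a time polynomial in the width (Boix-Adserà and Littwin, 2023). For general losses, the available error bound grows exponentially in time (Chizat et al., 2019), and Boix-Adserà and Littwin ask whether this can be improved. One might expect random initialization to help, since a random trajectory rarely passes close to a saddle point.

**Motivation and Contributions.** Anil et al. (2024) ask whether trained contrastive models are close to kernel methods with a fixed deterministic kernel. We determine how far their constancy theorem can be strengthened into such a statement. Approximation up to time $c\log M$ follows from the standard argument (Proposition 4). Our contribution is two matching lower bounds, both at Gaussian initialization.

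1. In Section 3, we study the InfoNCE loss in any embedding dimension $Z\ge2$.

   *Observation 1:* On seven triplets, the network and the analytical NTK model have different similarity matrices at time $O(\log M)$, with probability tending to one.

   *Observation 2:* The network leaves dimension collapse in a direction that its initial outputs do not determine. Every deterministic kernel therefore fails, up to the end of the $M^{1/6}$ window.

2. In Section 4, we allow the kernel to depend on the weights.

   *Observation:* For a designed loss and a well-conditioned NTK, the network reaches in time $O(\log M)$ a loss value that its linearization never reaches. The same holds for the NTK frozen at any time up to $M^{1/6}$.

Both constructions use the delay in a slow passage through a pitchfork bifurcation. It is classical that small perturbations shorten this delay (Erneux and Mandel, 1986; Berglund and Gentz, 2002). We show that training drives itself through such a passage, and that finite width supplies the perturbation. The second construction also uses the neural tangent hierarchy (Huang and Yau, 2020) and the displacement produced by non-commuting vector fields along a loop (Montgomery, 2002; see Li et al., 2022, for its role in gradient flows). Exponential width requirements have also been constructed for mean-field limits (arXiv:2612.44103). The proofs are in the appendix.

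## 2 Preliminaries and Problem Setup

**Notation.** Limits are taken as $M\to\infty$, and $O_P,o_P$ denote orders in probability. The letters $c,C$ are positive constants that may change between lines, and $\Theta(1)$ is a quantity between two such constants. For a unit vector $n$, let $\Pi_n=I-nn^\top$. We write $a\wedge b=ab^\top-ba^\top$ and $|\Omega|=\|\Omega\|_F/\sqrt2$. For unit vectors, $|a\wedge b|$ is thus the sine of their angle.

### 2.1 Contrastive Learning and Embedding Function

We use the model of Anil et al. (2024). A dataset consists of anchors $x_n\in\mathbb R^D$, each with $Q$ partners $x_{n,q}$. The loss is

$$\mathcal L=\frac1N\sum_{n=1}^N l\big(\{s(x_n,x_{n,q})\}_{q=1}^Q\big),\qquad s(x,\tilde x)=\psi(f(x))^\top\psi(f(\tilde x)),\qquad \psi(u)=\frac{u}{\|u\|+\delta}.\tag{1}$$

The embedding is

$$f(x;\theta)=\frac1{\sqrt M}W^\top\phi(Vx)=\frac1{\sqrt M}\sum_{m=1}^M w_m\phi(v_m^\top x)\in\mathbb R^Z.\tag{2}$$

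All weights start as independent standard Gaussians and follow the gradient flow $\dot\theta=-\nabla_\theta\mathcal L$.

**Assumption 1 (Loss and inputs).** The constant $\delta>0$ is fixed, and all inputs lie in $[-1,1]^D$. The gradient of $l$ is bounded by $c_l$ and is $c_l$-Lipschitz.

**Assumption 2 (Activation).** The function $\phi$ is smooth, and each of its derivatives of order at least one is bounded.

These smoothness conditions are stronger than those of Anil et al. (2024), so our examples also belong to their class of losses and activations.

### 2.2 Kernel Models

The empirical NTK at time $t$ is

$$K_t(x,\tilde x)=\frac1M\sum_{m}\Big[\phi(v_m^\top x)\phi(v_m^\top\tilde x)\,I+x^\top\tilde x\;\phi'(v_m^\top x)\phi'(v_m^\top\tilde x)\,w_mw_m^\top\Big],\tag{3}$$

and the analytical NTK is $K^*=\mathbb E K_0$. For each distinct training input $x$, let $g_x(f)=-\partial\mathcal L/\partial f(x)$. The network $f$, and the *kernel model* $\bar f$ with a fixed kernel $\bar K$, evolve by

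$$\dot f(x)=\sum_{\tilde x}K_t(x,\tilde x)g_{\tilde x}(f),\qquad \dot{\bar f}(x)=\sum_{\tilde x}\bar K(x,\tilde x)g_{\tilde x}(\bar f).\tag{4}$$

Both start from $f(\cdot\,;\theta(0))$. The first equation is Lemma 9 of Anil et al. (2024). Taking $\bar K=K_0$ gives the linearized network.

### 2.3 What Constancy of the NTK Provides

The following estimate is the analogue, for our losses, of the $1/M$ bound of Huang and Yau (2020).

**Lemma 3 (Bound on the change in NTK).** Under Assumptions 1–2, there are random variables $B_M=O_P(1)$, not depending on the dataset, such that for all inputs and all $t\le\sqrt M$,

$$\|K_0(x,\tilde x)-K^*(x,\tilde x)\|\le \frac{B_M}{\sqrt M},\qquad \|\dot K_t(x,\tilde x)\|\le \frac{B_M(1+t)}{M}.$$

In every example below, the NTK therefore changes by only $O_P(M^{-2/3})$ up to time $M^{1/6}$.

**Proposition 4 (Approximation for logarithmic time).** Under Assumptions 1–2, there is a constant $C$, independent of the dataset, with the following property. If $\sup\|\bar K-K^*\|\le\Delta\le1$, then for all $t\le M^{1/6}$,

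$$\sup_x\|f(x)-\bar f(x)\|\le\big(\Delta+O_P(M^{-1/2})\big)e^{Ct}.$$

For $\bar K=K^*$ or $K_0$, the error is $O_P(M^{-1/4})$ up to time $(\log M)/(4C)$. We now show that only the constant in this time can be improved.

## 3 On the Failure of Deterministic Kernels under InfoNCE

Let $D=3$ and $Z\ge2$. Let $\phi$ satisfy Assumption 2 and be odd with $\phi'(0)\ne0$, for example $\tanh$. For a triplet (anchor, positive, negative), we use the InfoNCE loss

$$l(s^+,s^-)=\log\big(1+e^{(s^--s^+)/\tau}\big)$$

with any fixed temperature $\tau\in(0,1]$. Put $x_1=e_1$ and $x_2=\epsilon e_2$, and keep $x_3=e_3$ as a held-out input. The dataset $\mathcal D_\epsilon$ consists of seven triplets:

$$(x_1,x_1,0)\ \text{twice},\quad(x_1,0,x_1),\quad(x_1,x_2,0)\ \text{twice},\quad(x_1,0,x_2),\quad(x_2,x_2,0).$$

Write $f_i=f(x_i)$ and $s_{ij}=s(x_i,x_j)$. Since $f(0)=0$,

$$\mathcal L=\ell(s_{11})+\ell(s_{12})+\ell_0(s_{22}),\qquad \ell_0(s)=\tfrac17\log(1+e^{-s/\tau}),\qquad \ell(s)=2\ell_0(s)+\ell_0(-s).\tag{5}$$

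The function $\ell$ has $\ell''>0$ and is minimized at $q=\tau\log2$. Let $p=\sqrt q$.

### 3.1 The Network Leaves Dimension Collapse Before Its Kernel Model

The last term of (5) makes $\|\psi(f_2)\|$ grow at speed $\epsilon^2$. While this norm is below $p$, the loss pulls $f_1$ and $f_2$ onto a common line. Above $p$, it pushes them apart. The kernel model must first undo an exponentially large contraction of their angle. In the network, the matrices $w_mw_m^\top$ in (3) average to a multiple of the identity only up to order $M^{-1/2}$, so the angle restarts from a polynomially small value.

Let $\mathcal G$ be the $\sigma$-algebra generated by $V(0)$ and the initial values of $f_1,f_2,f_3$.

**Theorem 5 (Separation under InfoNCE).** There are constants $\Lambda,T_0,c>0$, depending only on $\phi,\delta,\tau,Z$, such that the following holds. Let $\epsilon=\epsilon_M$ satisfy

$$\Lambda\log M\le\epsilon^{-2}\le M^{1/100},\tag{6}$$

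train on $\mathcal D_\epsilon$, and put $T=T_0\epsilon^{-2}$.

(a) With probability tending to one, the kernel model with kernel $K^*$ and the network satisfy

$$\bar s_{11}\bar s_{22}-\bar s_{12}^{\,2}\le e^{-c/\epsilon^2}\ \text{ at time }T,\qquad s_{11}s_{22}-s_{12}^2\ge c\ \text{ on }[T,M^{1/6}].$$

(b) On an enlarged probability space, there are unit vectors $n$ and $\nu$ such that $n$ is $\mathcal G$-measurable and, given $\mathcal G$, $\nu$ is uniform on the unit sphere of $n^\perp$. If $\vartheta(t)$ is the angle between $f_1$ and $f_2$, then uniformly on $[T,M^{1/6}]$,

$$\frac{f_2}{\|f_2\|}=n+o_P(1),\qquad \frac{f_1}{\|f_1\|}=n\cos\vartheta(t)+\nu\sin\vartheta(t)+o_P(1).$$

The choice $\epsilon^{-2}=\Lambda\log M$ gives $T=O(\log M)$, which matches Proposition 4. Part (a) concerns similarities, so rotating the embeddings does not remove the discrepancy. It also separates the distributions of the two models.

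### 3.2 No Other Deterministic Kernel Helps

The direction $\nu$ is visible in the similarities with the held-out input. Let $J(t)=s_{22}s_{13}-s_{12}s_{23}$.

**Corollary 6 (Initial outputs do not determine the trained model).** In the setting of Theorem 5, there is $c'>0$ such that for all large $M$, every $t\in[T,M^{1/6}]$ and every $\mathcal G$-measurable $\tilde J$,

$$\mathbb P\big(|\tilde J-J(t)|\ge c'\big)\ge\tfrac13 .$$

This covers the kernel model of every deterministic kernel, even one that varies in time. It also covers every method computed from the random features $\phi(V(0)x)$.

**Remark 7 (Exponential width is necessary).** The least nonzero eigenvalue of $K^*$ on $\mathcal D_\epsilon$ is $\lambda_{\min}=\Theta(\epsilon^2)$. For small $\epsilon$, Theorem 5 shows that the approximation by $K^*$ fails at time $T$ for all widths between $\epsilon^{-200}$ and $\exp(1/(\Lambda\epsilon^2))$. By Proposition 4, it succeeds for $M\ge\exp(C/\epsilon^2)$. The width beyond which it holds is therefore $\exp(\Theta(1/\lambda_{\min}))=\exp(\Theta(T))$. Polynomial width already makes the NTK nearly constant.

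## 4 On the Failure of the Empirical NTK

The perturbation used in Section 3 is already present in $K_0$. To separate the network from its linearization, the loss must detect the much smaller *change* of the kernel during training.

Let $D=Z=1$, and use the smoothed ReLU given by $\phi(u)=ue^{-1/u}$ for $u>0$ and $\phi(u)=0$ otherwise. It satisfies Assumption 2. The dataset has one anchor $x_0=-1$, with partners $x_0$ and $x_i=1/i$ for $i=1,2,3$.

On these inputs $K^*$ is positive definite, and $K_t(x_0,x_i)=0$ for $i\ge1$ and all $t$. Call a symmetric $4\times4$ matrix $\bar K$ *admissible* if

$$\bar K(x_0,x_i)=0\ \ (i=1,2,3),\qquad \tfrac12K^*\preceq\bar K\preceq2K^*.$$

By Lemma 3, with probability tending to one, the admissible kernels include $K^*$, every $K_t$ with $t\le M^{1/6}$, and all their averages.

**Theorem 8 (Separation from all admissible kernels).** For every $\delta,\eta>0$ there are functions $l_0,l_1$ with bounded Lipschitz gradients, and constants $\Lambda,c,C>0$, such that the following holds. Let $\epsilon=1/(\Lambda\log M)$ and $l=l_0+\epsilon l_1$. With probability at least $1-\eta-o(1)$:

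(a) the network has loss at most $-c$ at all times $t\ge C\log M$;

(b) for every admissible kernel, the kernel model has loss at least $-7\epsilon$ at all times $t\ge0$.

The functions $l$ are Lipschitz uniformly in $M$. The similarities of the trained network therefore stay a constant distance from the entire trajectory of every such kernel model. Choosing the admissible kernel or the stopping time in hindsight does not help.

The construction uses $z=f(x_0)-A$ as a clock, for a large constant $A$. With $y_i=f(x_i)$ and $y_\circ=(y_1,y_2)$, the loss on the relevant region is

$$\Phi=\tfrac12\|y_\circ-\Gamma(z)\|^2+\tfrac12a(z)y_3^2-\epsilon\, b(z).\tag{7}$$

It first drives $y$ to zero. It then releases $y_3$ and carries $y_\circ$ around a closed curve $\Gamma$. A fixed kernel returns $y_3$ to zero, while the network leaves a displacement of order $1/M$. Finally $a$ becomes negative, which amplifies this displacement.

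**Remark 9 (Lazy training with general losses).** The NTK parametrization corresponds to the output scaling $\alpha=\sqrt M$ of Chizat et al. (2019). Theorem 8 shows that, for non-convex losses, $\alpha$ may have to be exponential in the training time. This is so even for a two-layer network with Gaussian weights and a well-conditioned kernel.

## 5 Further discussion and open problems

**Dot product and cosine similarity.** Our results do not contradict Theorem 13 of Anil et al. (2024), which concerns only the kernel. They show that the gap between the two similarities does not carry over to worst-case approximation. Under dot products the kernel can diverge in logarithmic time. Under cosine similarity it stays constant, but can stop predicting the network on the same time scale.

**Open problem (A single instance for all widths).** Both examples depend on $M$ through $\epsilon$. They rule out bounds that are uniform over bounded instances, as the constancy theorem is, and bounds with polynomial dependence on the conditioning. We do not determine the horizon for one fixed dataset and loss as $M\to\infty$.

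**Open problem (Other losses and discrete time).** Theorem 8 uses a designed loss, and we do not know whether InfoNCE can also defeat the empirical NTK in logarithmic time. We have not treated linear $l$, or gradient descent with a fixed step size.

## Appendix A. Proofs

The map $\psi$ is bounded and has a bounded Lipschitz Jacobian. Since (1) is an average, Assumption 1 gives, with $C$ independent of $N$,

$$\sum_x\|g_x(f)\|\le C,\qquad \sum_x\|g_x(f)-g_x(\bar f)\|\le C\max_x\|f(x)-\bar f(x)\|.\tag{8}$$

### A.1 Lemma 3 [Bound on the change in NTK]

*Proof.* Let an index $i=(x,\alpha)$ consist of an input and an output coordinate. Put $h_i(w,v)=w_\alpha\phi(v^\top x)$, and define the vector field $X_i=\nabla h_i\cdot\nabla$. Write $\theta_m=(w_m,v_m)$ and $\langle h\rangle_t=M^{-1}\sum_mh(\theta_m(t))$. The flow is $\dot\theta_m=M^{-1/2}\sum_kg_k\nabla h_k(\theta_m)$. With

$$K_{ij}=\langle X_jh_i\rangle,\qquad H_{ijk}=\sqrt M\langle X_kX_jh_i\rangle,\qquad R_{ijkk'}=\langle X_{k'}X_kX_jh_i\rangle,$$

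the chain rule gives

$$\dot K_{ij}=\frac1M\sum_kH_{ijk}g_k,\qquad \dot H_{ijk}=\sum_{k'}R_{ijkk'}g_{k'}.\tag{9}$$

Since $\|\nabla h_k\|\le C(1+\|\theta_m\|)$, the flow exists for all time, and $1+\|\theta_m(t)\|\le C(1+\|\theta_m(0)\|)$ for $t\le\sqrt M$. Each iterated derivative of $h_i$ along the fields is bounded by a polynomial in $\|\theta_m\|$, uniformly in the inputs. So is its gradient in the inputs. Hence $R=O_P(1)$ and $\dot R=O_P(M^{-1/2})$, uniformly in the inputs and in $t\le\sqrt M$.

At time zero we use the following fact (van der Vaart, 1998, Example 19.7). Suppose that a family of square-integrable functions is indexed by a bounded subset of Euclidean space, and is Lipschitz in the index with a square-integrable Lipschitz constant. Then $\sup_h\sqrt M|\langle h\rangle_0-\mathbb Eh|=O_P(1)$.

This bounds $K_0-K^*$. Each $X_k$ reverses parity in $w$, so $X_kX_jh_i$ is odd in $w$ and has mean zero. With $R^*=\mathbb ER(0)$, we obtain, uniformly,

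$$H(0)=O_P(1),\qquad R(t)=R^*+O_P\big((1+t)M^{-1/2}\big).\tag{10}$$

By (8) and (9), $H(t)=O_P(1+t)$. The bound on $\dot K$ follows. ∎

### A.2 Proposition 4 [Approximation for logarithmic time]

*Proof.* For $t\le M^{1/6}$, Lemma 3 gives $\sup\|K_t-\bar K\|\le\Delta':=\Delta+O_P(M^{-1/2})$. By (4),

$$\dot f-\dot{\bar f}=(K_t-\bar K)g(f)+\bar K\big(g(f)-g(\bar f)\big).$$

By (8), the error $e(t)=\sup_x\|f(x)-\bar f(x)\|$ satisfies $e(t)\le C\int_0^t(\Delta'+e)$. Grönwall's inequality gives the claim. ∎

### A.3 Theorem 5 [Separation under InfoNCE]

*Proof.* At initialization, define

$$\Xi_i=M^{-1/2}\sum_m\phi'(v_m^\top x_i)^2(w_mw_m^\top-I),\qquad i=1,2.$$

Fix $B\ge1$ and work on the event

$$B_M\le B,\qquad \|\Xi_1\|,\|\Xi_2\|\le B,\qquad B^{-1}\le\|f_1(0)\|\le B,\qquad\|f_2(0)\|\le B\epsilon .$$

Its probability has lower limit arbitrarily close to one when $B$ is large. This follows from Lemma 3, second moments, and the central limit theorem for $f_1(0)$.

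The symbols $O_B$ and $o$ may depend on $B$, while $c,C,O,\Theta$ do not. All times are at most $M^{1/6}$. By (6), $M^{-1/2}\le\epsilon^{100}$.

**Step 1: equations.** The input $0$ has zero kernel with every input. Since $\phi$ is odd and $x_1\perp x_2$, the analytical NTK on $x_1,x_2$ is $\mathrm{diag}(k_1I,\epsilon^2k_2I)$, where $k_1>0$ and $k_2\to2\phi'(0)^2$. Thus

$$\dot f_1=k_1g_1+\zeta_1,\qquad \dot f_2=\epsilon^2k_2g_2+\zeta_2.$$

For the network, $\zeta=(K_t-K^*)g=O_B(M^{-1/2})$. For the kernel model, $\zeta=0$. Steps 1–5 apply to both.

Let $u_i=\|f_i\|$, $n_i=f_i/u_i$ and $\chi(u)=u/(u+\delta)$. Put

$$r=\chi(u_1),\quad\rho=\chi(u_2),\quad\gamma=n_1^\top n_2,\quad\sigma=s_{12}=r\rho\gamma,\quad\Omega=n_2\wedge n_1,$$

$$P(r,m)=2r\ell'(r^2)+m\ell'(mr),\qquad S=-2\rho\ell_0'(\rho^2)-r\gamma\ell'(\sigma).$$

Unless its arguments are shown, $P$ means $P(r,\rho\gamma)$. Differentiating (5) gives

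$$g_1=-\chi'(u_1)P\,n_1-\frac{\ell'(\sigma)r\rho}{u_1}\Pi_{n_1}n_2,\qquad g_2=\chi'(u_2)S\,n_2-\frac{\ell'(\sigma)r\rho}{u_2}\Pi_{n_2}n_1.\tag{11}$$

With $\mu_1=k_1\ell'(\sigma)r\rho/u_1^2$ and $\mu_2=\epsilon^2k_2\ell'(\sigma)r\rho/u_2^2$, it follows that

$$\dot r=-k_1\chi'(u_1)^2P+O(\|\zeta\|),\qquad\dot\rho=\epsilon^2k_2\chi'(u_2)^2S+O(\|\zeta\|),\tag{12}$$

$$\dot n_1=-\mu_1\Pi_{n_1}n_2+\frac{\Pi_{n_1}\zeta_1}{u_1},\qquad \dot n_2=-\mu_2\Pi_{n_2}n_1+\frac{\Pi_{n_2}\zeta_2}{u_2},\tag{13}$$

$$\dot\Omega=\lambda\Omega+F,\qquad\lambda=\gamma(\mu_1+\mu_2),\qquad F=\frac{n_2\wedge\Pi_{n_1}\zeta_1}{u_1}+\frac{(\Pi_{n_2}\zeta_2)\wedge n_1}{u_2}.\tag{14}$$

When $\gamma>0$, the rate $\lambda$ has the sign of $\sigma-q$.

**Step 2: the collapsed branch.** We have $\ell'(s)=\frac1{7\tau}\frac{e^{s/\tau}-2}{e^{s/\tau}+1}$. For $m\in[0,p]$, this gives $P(p,m)\le0$, $\partial_rP>0$ on $[p,1]$, and

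$$P(1,m)\ge2\ell'(1)+q\ell'(0)\ge\frac27\cdot\frac{e-2}{e+1}-\frac{\log2}{14}>0.$$

So $P(\cdot,m)$ has a unique zero $r_*(m)\in[p,1)$. By the implicit function theorem, $r_*$ is smooth and extends slightly beyond $m=p$. Also $r_*(0)=r_*(p)=p$.

At $(p,p)$ we have $\partial_mP=q\ell''(q)$ and $\partial_rP=5q\ell''(q)$, so $r_*'(p)=-1/5$. For $0<m<p$ we have $r_*(m)>p$, and then $P=0$ forces $mr_*(m)<q$. We can therefore fix $\rho_+>p$ such that

$$mr_*(m)-q=\Theta(1)(m-p)\ \text{ on }[0,\rho_+],\qquad p-r_*(m)=\Theta(1)(m-p)\ \text{ on }[p,\rho_+].\tag{15}$$

Let $U(\rho)$ be the value of $2\phi'(0)^2\chi'(u_2)^2S$ at $\gamma=1$ and $r=r_*(\rho)$. On $[0,p]$, both terms of $S$ are nonnegative and they do not vanish together. Decreasing $\rho_+$ if needed, we have $U\ge c$ on $[0,\rho_+]$.

**Step 3: alignment.** Fix $A$ and consider $t\le A/\epsilon$. Since $g_2$ is bounded, $u_2=O_{A,B}(\epsilon)$. By (12), $r$ approaches $p$ exponentially fast, up to an error $O_{A,B}(\epsilon)$. Moreover,

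$$g_2=\frac{|\ell'(0)|r}{\delta}n_1+O(u_2),\qquad \dot n_1=-\frac{k_1\ell'(\sigma)r}{u_1^2}\Pi_{n_1}\psi(f_2)+O_{A,B}(M^{-1/2}).$$

These formulas remain valid at $f_2=0$. By Grönwall's inequality, in the time $\epsilon t\in[0,A]$ the pair $(f_2/\epsilon,n_1)$ is uniformly within $o(1)$ of the solution $(a,e)$ of

$$a'=c_1e,\qquad e'=c_2\Pi_ea$$

with the same initial values. Here $c_1,c_2$ are positive constants.

For this system,

$$(a^\top e)'\ge c_1,\qquad(a\wedge e)'=-c_2(a^\top e)\,a\wedge e,\qquad\|e'\|=c_2|a\wedge e|.$$

Hence $a^\top e\to\infty$, $|a\wedge e|$ decays faster than exponentially, and $e$ converges to a unit vector $n$. The convergence is uniform over $\|a(0)\|\le B$. The vector $n$ is a measurable function of the initial outputs.

Letting $A\to\infty$ slowly enough with $M$, we obtain a time $t_1=o(\epsilon^{-2})$ at which

$$r=p+o(1),\qquad\epsilon\le u_2=o(1),\qquad n_1=n+o(1),\qquad n_2=n+o(1).$$

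**Step 4: collapse.** Let $\xi=r-r_*(\rho)$. Suppose that $\gamma>0$, $0<\rho\le\rho_+$, and $|\xi|,|\Omega|$ are below a small constant. Since $1-\gamma\le|\Omega|^2$, (12) and (15) give

$$\begin{aligned}\dot\xi&=-\Theta(1)\,\xi+O(|\Omega|^2+\epsilon^2),\\ \dot\rho&=\epsilon^2\big[U(\rho)+O(|\xi|+|\Omega|^2)+o(1)\big],\\ \sigma-q&=\Theta(1)(\rho-p)+O(|\xi|+|\Omega|^2).\end{aligned}\tag{16}$$

At time $t_1$, both $\xi$ and $\Omega$ are $o(1)$. By continuity, for every sufficiently small constant $\omega$, the following holds after $t_1$ for as long as $|\Omega|\le\omega$ and $\rho\le\rho_+$:

$$|\xi|\le C\omega^2+o(1),\qquad\dot\rho=\Theta(\epsilon^2),\qquad \sigma-q\le-c\ \text{ if }\rho\le p/2.\tag{17}$$

While $\rho\le p/2$, we thus have $\lambda\le0$ and $u_2\ge\epsilon$, and the total forcing is $\int|F|=O_B(M^{-1/2}\epsilon^{-3})=o(1)$. So $\Omega$ and $\xi$ stay $o(1)$ until the time $t_2$ at which $\rho=p/2$. Integrating (14) gives $\int_{t_1}^{t_2}|\lambda||\Omega|=o(1)$. By (13), $n_1$ moves by $o(1)$ in this period.

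The passage of $\rho$ from $p/4$ to $p/2$ takes time $\Theta(\epsilon^{-2})$, and $\lambda\le-c$ throughout it. Hence (14) and (16) yield

$$|\Omega(t_2)|\le\epsilon^4,\qquad\xi(t_2)=O(\epsilon^2).$$

**Step 5: passage through the instability.** Set

$$T_*=\int_0^p\frac{d\rho}{U(\rho)},\qquad T_0=T_*+d.$$

Here $d>0$ is small enough that, under (17), $\rho$ cannot travel from $p$ to $\rho_+$ in time $2d\epsilon^{-2}$. Let $t_3$ be the first time after $t_2$ at which $|\Omega|=\epsilon^3$ or $t=T$.

On $[t_2,t_3]$, (13) and (16) give

$$\xi=O(\epsilon^2),\qquad n_1=n+o(1),\qquad\lambda=\lambda_*(\rho)+O(\epsilon^2),$$

where $\lambda_*$ is a fixed smooth function with $\lambda_*(\rho)=\Theta(1)(\rho-p)$. While $\rho\le p$ we have $\lambda\le C\epsilon^2$, so $|\Omega|=O(\epsilon^4)$. Thus $\rho$ reaches $p$ at a time

$$t_*=(T_*+o(1))\epsilon^{-2}<t_3.$$

Define $E(t)=\exp(-\int_{t_*}^t\lambda)$. On $[t_2,t_3]$,

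$$c\,e^{-C\epsilon^2(t-t_*)^2}\le E(t)\le Ce^{-c\epsilon^2(t-t_*)^2},\qquad E(t)\Omega(t)=E(t_2)\Omega(t_2)+\int_{t_2}^tEF.\tag{18}$$

In particular $E(t_2)\le e^{-c_0/\epsilon^2}$, with $c_0>0$ independent of $d$.

For the kernel model, $F=0$. On $[t_*,t_3]$ we get $|\Omega|\le C\exp(-(c_0-Cd^2)/\epsilon^2)$. Fix $d$ so that $Cd^2<c_0/2$. Then $t_3=T$. Since $s_{11}s_{22}-s_{12}^2=r^2\rho^2|\Omega|^2$, this proves the first claim of (a).

**Step 6: the finite-width perturbation.** From now on we consider the network. Take $\Lambda\ge1/c_0$, so that $E(t_2)\le M^{-1}$. By (18),

$$E|\Omega|=O_B(M^{-1/2}/\epsilon)\quad\text{on }[t_2,t_3].\tag{19}$$

Either $t_3=T$, or $E(t_3)=O_B(M^{-1/2}\epsilon^{-4})=o(1)$. In both cases $\epsilon(t_3-t_*)\to\infty$.

By Lemma 3, $\zeta=(K_0-K^*)g+O_B(\epsilon^{-4}/M)$ up to time $T$. By (3), each block of $K_0-K^*$ is a multiple of the identity of size $O_B(M^{-1/2})$, apart from the terms $M^{-1/2}\Xi_1$ and $\epsilon^2M^{-1/2}\Xi_2$ in the diagonal blocks. By (11), $\Pi_{n_i}g_j=O(|\Omega|)$ for $i,j\in\{1,2\}$. Also $n_2=n_1+O(|\Omega|)$. Substituting in (14) gives

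$$F=-M^{-1/2}\,n_1\wedge(\beta_1\Xi_1+\beta_2\Xi_2)n_1+O_B\big(M^{-1/2}|\Omega|+\epsilon^{-4}M^{-1}\big),$$

$$\beta_1=\chi'(u_1)P/u_1,\qquad\beta_2=\epsilon^2\chi'(u_2)S/u_2.$$

By (19), the remainder contributes $O_B(\epsilon^{-5}/M)=o(\epsilon M^{-1/2})$ to the integral in (18).

Both $\beta_1$ and $\beta_2$ are $O(\epsilon^2)$ on $[t_2,t_3]$. We need their limits at $t=t_*+\varsigma/\epsilon$, for fixed $\varsigma$. Near such times $\rho\to p$, and $r_*'(p)=-1/5$ gives

$$\dot\xi=-(c_3+o(1))\,\xi+\epsilon^2\big(U(p)/5+o(1)\big)$$

for a constant $c_3>0$. Since $\xi=O(\epsilon^2)$, it follows that $\xi/\epsilon^2\to U(p)/(5c_3)$. So $\beta_1/\epsilon^2$ tends to a positive constant. The same holds for $\beta_2/\epsilon^2$, because $U(p)>0$. Moreover $E\to\exp(-\lambda_*'(p)U(p)\varsigma^2/2)$.

Dominated convergence in (18) now gives deterministic constants $\alpha_1,\alpha_2>0$ with

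$$E(t_3)\Omega(t_3)=-\epsilon M^{-1/2}\big(n\wedge\Xi n+o(1)\big),\qquad\Xi=\alpha_1\Xi_1+\alpha_2\Xi_2.\tag{20}$$

**Step 7: distribution of the perturbation.** In this step all weights are at initialization, and distributions are computed without restricting to our event. Write $\Xi=M^{-1/2}(W^\top GW-\operatorname{tr}(G)I)$, where $G$ is diagonal with the bounded entries

$$G_m=\alpha_1\phi'(v_m^\top x_1)^2+\alpha_2\phi'(v_m^\top x_2)^2.$$

Let $\mathsf P$ be the orthogonal projection of $\mathbb R^M$ onto the span of $\phi(Vx_i)$, $i=1,2,3$. With an independent copy $W'$ of $W$, put $\tilde W=(I-\mathsf P)W+\mathsf PW'$. This matrix has independent standard Gaussian entries and is independent of $\mathcal G$. Furthermore,

$$W^\top GW-\tilde W^\top G\tilde W=(W-W')^\top\mathsf PGW+\tilde W^\top G\mathsf P(W-W')=O_P(1).$$

Indeed, $\mathsf P$ has rank at most three, so $\mathsf P(W-W')$, $\mathsf PGW$ and $\mathsf PG\tilde W$ have bounded second moments. Hence

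$$\Pi_n\Xi n=Y+o_P(1),\qquad Y=M^{-1/2}\sum_mG_m(\tilde w_m^\top n)\,\Pi_n\tilde w_m .$$

Given $\mathcal G$ and all $\tilde w_m^\top n$, the vector $Y$ is an isotropic Gaussian on $n^\perp$. Its variance $M^{-1}\sum_mG_m^2(\tilde w_m^\top n)^2$ is at least $c$ with probability tending to one. So $1/\|Y\|=O_P(1)$, and $\nu=-Y/\|Y\|$ has the law stated in (b).

Add the condition $\|\Pi_n\Xi n\|\ge1/B$ to our event. Since $|\Omega(t_3)|\le\epsilon^3$, (20) gives $E(t_3)\ge M^{-1/2}$ for large $M$. By (18) and (6),

$$t_3-t_*\le C\sqrt{\log M}/\epsilon\le C\Lambda^{-1/2}\epsilon^{-2}.$$

Fix $\Lambda$ so that this is at most $d/(3\epsilon^2)$. Then $t_3<T$, and

$$|\Omega(t_3)|=\epsilon^3,\qquad\Omega(t_3)/|\Omega(t_3)|=n\wedge\nu+o_P(1).\tag{21}$$

**Step 8: after the escape.** We claim that on $[t_3,M^{1/6}]$ the network stays in the region

$$\sigma\ge q,\qquad r\le p+M^{-0.4}.$$

At $t_3$ we have $\rho-p\ge\epsilon$ and $\xi=O(\epsilon^2)$, so both inequalities are strict by (15) and (16). In the region, $r,\rho,\gamma\ge q$, $u_1=\Theta(1)$ and $u_2\ge c$. Also $\dot u_2\le Cu_2^{-2}+O_B(M^{-1/2})$, which gives $u_2\le CM^{1/18}$ and hence $\chi'(u_2)^2\ge cM^{-2/9}$. We check the two boundaries.

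- If $r=p+M^{-0.4}$, then $P\ge cM^{-0.4}$, so $\dot r<0$.
- If $\sigma=q$, then $\dot\gamma=O_B(M^{-1/2})$, $\dot r\ge-CM^{-0.4}$ and $\dot\rho\ge c\epsilon^2M^{-2/9}$. By (6), $\dot\sigma>0$.

This proves the claim. In the region, $\lambda\ge0$ and $\int|F|=O_B(M^{-1/3})=o(\epsilon^3)$. Therefore $|\Omega|$ is nondecreasing up to an error $o(\epsilon^3)$, its direction $\Omega/|\Omega|$ changes by $o(1)$, and $\int\lambda|\Omega|\le2$.

Since $0\le\mu_2\le C\epsilon^2\lambda$, (13) gives $n_2=n+o(1)$ throughout. The identity $n_1=\gamma n_2+\Omega^\top n_2$ and (21) now give (b).

Finally, suppose that $|\Omega|\le\omega$ on all of $[t_3,T]$. Then (17) holds up to time $T$, and $\rho-p\ge cd$ on $[T-d/(2\epsilon^2),T]$, an interval that lies after $t_3$. If $\omega$ is a small enough constant, (16) gives $\lambda\ge c$ on this interval. Then $|\Omega(T)|\ge\frac12\epsilon^3e^{c/\epsilon^2}>1$, which is impossible.

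So $|\Omega|$ reaches $\omega$ by time $T$, and it stays above $\omega/2$ until $M^{1/6}$. As $r,\rho\ge q$, the second claim of (a) follows. The constants $\Lambda,T_0,c$ do not depend on $B$, so letting $B\to\infty$ completes the proof. ∎

### A.4 Corollary 6 [Initial outputs do not determine the trained model]

*Proof.* We have $K^*(x_3,x_i)=0$ for $i=1,2$. By Lemma 3, $f_3(t)=f_3(0)+o_P(1)$ up to time $M^{1/6}$. Theorem 5(b) then gives, uniformly on $[T,M^{1/6}]$,

$$J=\rho^2r\,(n_1-\gamma n_2)^\top\psi(f_3)=\rho^2r|\Omega|\,X+o_P(1),\qquad X=\nu^\top\psi(f_3(0)).$$

By Theorem 5(a), $\rho^2r|\Omega|\ge c$ with probability tending to one.

Given $V(0),f_1(0),f_2(0)$, which determine $n$, the vector $f_3(0)$ is Gaussian with covariance $(\mathbb E\phi(v_1^\top x_3)^2+o_P(1))I$. This holds because $\phi(V(0)x_3)$ has independent centered entries and is independent of the other two feature vectors. Hence $1/\|\Pi_nf_3(0)\|=O_P(1)$, and so $1/|X|=O_P(1)$.

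Given $\mathcal G$, the variable $X$ is symmetric, so $\mathbb P(\tilde JX\le0)\ge1/2$. For small $c'$ and large $M$, with probability at least $5/6$ the variable $J(t)$ has the sign of $X$ and satisfies $|J(t)|\ge c'$. On the intersection of these two events, $|\tilde J-J(t)|\ge c'$. ∎

### A.5 Theorem 8 [Separation from all admissible kernels]

*Proof.* For $i=1,2,3$, let $\varphi_i(v)=\phi(vx_i)$, which equals $(v/i)e^{-i/v}$ for $v>0$. These functions are analytic and linearly independent on $(0,\infty)$, and so are their derivatives. They vanish for $v\le0$, while $\phi(vx_0)$ vanishes for $v\ge0$. This proves the properties of $K^*$ and $K_t$ stated in Section 4.

Fix $\kappa\ge1$ such that all admissible kernels have eigenvalues in $[1/\kappa,\kappa]$. For a kernel $K$, let $K_+$ be its block on $x_1,x_2,x_3$ and $K_\circ$ its block on $x_1,x_2$.

**Step 1: the loss.** Put $d=1/(8\kappa^4)$, and choose smooth functions as follows.

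- The curve $\Gamma:\mathbb R\to\mathbb R^2$ vanishes outside $[3,4]$ and has $\oint\Gamma_1\,d\Gamma_2\ne0$.
- The function $a:\mathbb R\to[-1,1]$ is nonincreasing up to $5+2d$. It equals $1$ on $(-\infty,1]$, $0$ on $[2,5]$, $-1$ on $[5+d,5+2d]$, and $1$ on $[5+3d,\infty)$.
- The function $b\le7$ is nondecreasing, equals $z$ for $z\le6$, and is constant for $z\ge7$.

Write $f_0=f(x_0)$ and $y=(y_1,y_2,y_3)$. Choose $A$ so large that, with probability at least $1-\eta-o(1)$, initially $1/A<|f_0|<A$ and $\|y\|<A$. We also require $A$ to exceed a constant from Step 3 that depends only on $\kappa$ and $\Gamma$.

Multiply (7) by a smooth cutoff with compact support in $\{f_0>0\}$ that equals one near the box

$$1/A\le f_0\le A+7,\qquad\|y\|\le A.$$

On $\{f_0>0\}$, the map from $(f_0,y)$ to the four similarities $(\psi(f_0)^2,\psi(f_0)\psi(y_i))$ is injective with open image. Its inverse has a locally Lipschitz derivative. The truncated function, extended by zero, therefore defines $l=l_0+\epsilon l_1$ with the required regularity.

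The symmetry $W\mapsto-W$ preserves the initial law, the loss and the kernel, so we may assume that $f_0(0)>0$. We also assume that $K_t$ is admissible up to time $M^{1/6}$. Inside the box,

$$\dot z=K_{00}g_0,\qquad g_0=\epsilon b'+(y_\circ-\Gamma)^\top\Gamma'-\tfrac12a'y_3^2,$$

$$\dot y=K_+g_+,\qquad g_+=-(y_\circ-\Gamma,\ ay_3).$$

Here $K$ is either $K_t$ or a fixed admissible kernel. Steps 2 and 3 apply to both.

Define $\mathcal N=y^\top K_+^{-1}y$ and $\mathcal Q=-\|y_\circ\|^2-a(z)y_3^2$. Whenever $\Gamma(z)=0$,

$$\dot{\mathcal N}=2\mathcal Q+O(\|\dot K\|)\,\mathcal N.\tag{22}$$

By Lemma 3, we may assume that $\int\|\dot K\|=o(1)$ over times $O(\log M)$. Put $\varrho=e^{-1/(\kappa^2\epsilon)}$ and take $\Lambda\ge10\kappa^2$, so that $\varrho\le M^{-10}$. Let $t_j$ be the first time at which $z=j$.

**Step 2: contraction.** For $z\le1$ we have $g_0=\epsilon$ and $\dot y=-K_+y$. Since $z(0)<0$, it follows that $t_1\ge1/(\kappa\epsilon)$ and $\|y(t_1)\|\le A\varrho$. For $z\in[1,3]$ we have $g_0\ge\epsilon$ and $\mathcal Q\le0$. By (22),

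$$t_3=O(1/\epsilon),\qquad y(t_3)=O(\varrho),\qquad\int_0^{t_3}\|g_+\|=O(1).$$

**Step 3: the loop.** While $z\in[2,5]$, the loss is $\frac12\|y_\circ-\Gamma(z)\|^2-\epsilon z$. It equals $-3\epsilon+O(\varrho^2)$ at $t_3$ and decreases at rate at least $\|g\|^2/\kappa$. From $t_3$ until $z$ reaches $5$, we therefore have

$$z\ge3-o(1),\qquad\|y_\circ-\Gamma(z)\|=O(\sqrt\epsilon),\qquad\int\|g\|^2\le3\kappa\epsilon.$$

The identity $\epsilon=g_0+(g_1,g_2)\cdot\Gamma'$ shows that $\|g\|\ge c\epsilon$. Thus

$$t_5-t_3=O(1/\epsilon),\qquad\int_{t_3}^{t_5}\|g\|\le C,\tag{23}$$

where $C$ depends only on $\kappa$ and $\Gamma$. Taking $A>\kappa C+1$ keeps the trajectory in the box.

For $z\in[4,5]$ we have $g_0=\epsilon$ and $\dot y_\circ=-K_\circ y_\circ$. Hence $\|y_\circ(t_5)\|\le\varrho$.

Let $\omega\in\mathbb R^3$ be the vector with $\omega_3=1$ for which the first two coordinates of $K_+(t_3)\omega$ vanish. Since $g_3=0$ on $[t_3,t_5]$,

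$$y_3(t_5)+O(\varrho)=\omega^\top\big(y(t_5)-y(t_3)\big)=\int_{t_3}^{t_5}\omega^\top\big(K_+(t)-K_+(t_3)\big)g_+\,dt.\tag{24}$$

**Step 4: fixed kernels.** For a fixed kernel the integral in (24) vanishes, so $y(t_5)=O(\varrho)$. While $\|y\|\le\epsilon$ and $z\in[5,5+3d]$, we have $g_0\ge3\epsilon/4$. This period lasts at most $4d\kappa/\epsilon$, during which $\|y\|$ grows by a factor of at most

$$e^{4d\kappa^2/\epsilon}=\varrho^{-1/2}.$$

So $z$ reaches $5+3d$ with $\|y\|=O(\sqrt\varrho)<\epsilon$. Afterwards $\|y\|$ decreases, $z$ stays in $[5+3d,7]$, and the loss is $\frac12\|y\|^2-\epsilon b(z)\ge-7\epsilon$. The loss is nonincreasing, so this bound holds at all times. All estimates are uniform over admissible kernels, which proves (b).

**Step 5: displacement of the network.** Let $\beta(t)=\int_{t_3}^tg_+$ for $t\in[t_3,t_5]$. Its third coordinate is zero. Put $\tilde\Gamma=((K^*_\circ)^{-1}\Gamma,0)$. Since $K_t=K^*+o_P(1)$ and $\int_0^{t_5}\|g_+\|=O(1)$, integrating $\dot y=K_+g_+$ gives

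$$\int_0^{t_3}g_+=-(K_+^*)^{-1}y(0)+o_P(1),\qquad\sup_t\|\beta(t)-\tilde\Gamma(z(t))\|=o_P(1).\tag{25}$$

Also $\omega=\omega^*+o_P(1)$, where $\omega^*$ is defined in the same way from $K^*$.

The field $X_0$ vanishes on $\{v\ge0\}$, so $g_0$ does not enter (9) for indices in $\{1,2,3\}$. By (9), (24) and Fubini's theorem,

$$My_3(t_5)=\sum_{i,j,k}\omega_i\int_{t_3}^{t_5}H_{ijk}(t)\big(\beta_j(t_5)-\beta_j(t)\big)\,d\beta_k(t)+o(1).$$

Here $\beta(t_5)=o_P(1)$. By (9), (10) and (25),

$$H_{ijk}(t)=H_{ijk}(0)+\sum_{k'}R^*_{ijkk'}\big(\beta(t)-(K_+^*)^{-1}y(0)\big)_{k'}+o_P(1).$$

Up to $o_P(1)$, we are thus integrating a polynomial one-form along $\beta$. The paths $\beta(t)$ and $\tilde\Gamma(z(t))$ are uniformly close by (25) and have bounded length by (23). Integration by parts shows that replacing one by the other changes the integral by $o_P(1)$.

The matrix $\oint\tilde\Gamma_j\,d\tilde\Gamma_k$ is antisymmetric, and $\mathcal A=\oint\tilde\Gamma_1\,d\tilde\Gamma_2\ne0$. With $\varphi=\sum_i\omega_i^*\varphi_i$, we obtain

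$$My_3(t_5)=\mathcal A\sqrt M\,\big\langle(X_1X_2-X_2X_1)(w\varphi)\big\rangle_0+L(y(0))+o_P(1),\tag{26}$$

where $L$ is a fixed affine function. Since $X_j=\varphi_j\partial_w+w\varphi_j'\partial_v$,

$$(X_1X_2-X_2X_1)(w\varphi)=w\,\varphi'(\varphi_1\varphi_2'-\varphi_2\varphi_1')+w^3\varphi'(\varphi_1'\varphi_2''-\varphi_2'\varphi_1'').$$

The coefficient of $w^3$ is not identically zero, because the $\varphi_i'$ are analytic and linearly independent on $(0,\infty)$. The terms $y_i(0)=\sqrt M\langle w\varphi_i\rangle_0$ are linear in $w$ and cannot cancel it.

The main term of (26) is therefore a constant plus a normalized sum of i.i.d. centered variables of positive variance. By the central limit theorem, outside an event of probability $o(1)$,

$$M^{-2}\le|y_3(t_5)|\le M^{-1/2}.\tag{27}$$

**Step 6: amplification.** Let $t'$ be the first time after $t_5$ at which $\|y\|=1$ or $z=5+2d$. On $[t_5,t']$ we have $a'\le0$ and $g_0\ge\epsilon$, so $t'=O(\log M)$. Moreover,

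$$\dot{\mathcal Q}=2g_+^\top K_+g_+-a'\dot z\,y_3^2\ge\frac2\kappa\,a^2\|y\|^2.\tag{28}$$

Thus $\mathcal Q\ge\mathcal Q(t_5)\ge-M^{-20}$. By (22) and (27), $\|y\|^2\ge cM^{-4}$ throughout $[t_5,t']$.

Suppose that $z(t')=5+2d$. Then $a=-1$ for a time at least $d/(\kappa\epsilon)$. During that time, (28) and $\mathcal Q\le\|y\|^2$ give

$$\dot{\mathcal Q}\ge c(M^{-4}+\mathcal Q),$$

with $c$ depending only on $\kappa$. Hence $M^{-4}+\mathcal Q(t')\ge\frac12M^{-4+cd\Lambda/\kappa}$. For $\Lambda$ large enough, this contradicts $\mathcal Q\le\|y\|^2\le1$. So $\|y(t')\|=1$.

By (22), $\dot{\mathcal N}\le C(|a|+\|\dot K\|)\mathcal N$, and $|a(z(t))|$ is nondecreasing on $[t_5,t']$. The norm $\|y\|$ grows from $O(M^{-1/2})$ to $1/2$ in time $O(\log M)$. This forces $|a|\ge c$ from the first time at which $\|y\|=1/2$.

Since $\|\dot y\|\le\kappa$, the final passage from $\|y\|=1/2$ to $\|y\|=1$ takes time at least $1/(2\kappa)$. Then (28) gives $\mathcal Q(t')\ge c$. The loss at $t'$ is $-\frac12\mathcal Q(t')-\epsilon z\le-c/2$, and it cannot increase afterwards. This proves (a). ∎
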